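# Minimax inference at a latent treatment boundary: regression discontinuity with several Gaussian-contaminated scores

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax precision of sharp geographic and multi-score regression discontinuity designs when treatment is recorded correctly but all $d\ge2$ score coordinates carry independent Gaussian error of known scale $\sigma$. The treated region, the outcomes and the score density are bounded. In a fixed ball containing the region, the density is bounded below, and both it and the potential-outcome means are $\beta$-Hölder for a known $\beta\in(0,1]$.

For every known $C^{2,\beta}$ boundary, we find the common order of minimax absolute risk and honest interval length for the average effect along the boundary. The result is uniform in $n$, in $\sigma\in[0,1]$ and in the radius of the latent support, and the order does not depend on $d$. At fixed positive noise it is $(\log\log n/\log n)^{2\beta}$ with bounded support and $(\log n)^{-\beta}$ without.

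For the effect at one point of a $C^\infty$ boundary, the fixed-noise rates are the square roots of these. For the average along the worst boundary of smoothness $\alpha\in[1,2]$, they are raised to the power $\alpha/2$, up to powers of $\log\log n$. Up to such factors, convex polytopes retain the smooth-boundary rates. At fixed noise, so does a $C^{1,1}$ boundary that is unknown apart from a lower bound on its rolling radius.

## 1 Introduction

This paper characterizes what can be learned about a treatment effect at an assignment boundary when the scores that determine assignment are observed with Gaussian error. A unit is treated when its latent score $X\in\mathbb R^d$ lies in a region $\Omega$. The researcher sees treatment, an outcome and $X+\sigma Z$.

The starting point is the scalar benchmark of [SB]. With one score, bounded support and fixed noise, that paper obtains the minimax rate $(\log\log n/\log n)^{2\beta}$. This is much faster than the rate $(\log n)^{-\beta/2}$ of errors-in-variables regression. Part of the gain comes from bounded support. The rest arises because recorded treatment makes the cutoff an endpoint of each arm.

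Many assignment rules depend on a location, on several test scores, or on a nonlinear index of reported quantities. Such a design does not reduce to the scalar benchmark. When the boundary is curved, the error in the measured distance to it is neither Gaussian nor independent of position. It is therefore unclear whether the endpoint gain survives. We show that the answer depends on the target and on the regularity of the boundary, and not on the dimension.

Our model has a bounded treated region, bounded outcomes and known $\sigma$. The density is bounded and is supported in a ball of known radius $R\in[4,\infty]$. Positivity of the density and $\beta$-Hölder continuity, with known $\beta\le1$, are imposed only on a fixed ball containing the region. All rates are expressed through one explicit frequency $T$. At fixed positive noise, $T\asymp\sqrt{\log n}$ if $R=\infty$, and $T\asymp\log n/\log\log n$ if $R$ is fixed and finite.

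Our first result concerns the average effect along a known $C^{2,\beta}$ boundary. Theorem 2 gives its minimax order, with constants uniform in $(n,\sigma,R)$. For bounded $R$, this order equals the entire frontier of [SB], in every dimension. Larger supports add a fourth regime. The fixed-noise rate is $T^{-2\beta}$.

Our second result concerns the effect at one point of a $C^\infty$ boundary. Theorem 3 shows that the fixed-noise rate is only $T^{-\beta}$. The endpoint gain is lost as soon as $d\ge2$.

Our third result identifies the regularity needed for the gain. Theorem 4 shows that the worst boundary of smoothness $\alpha\in[1,2]$ has fixed-noise rate $T^{-\alpha\beta}$, up to powers of $\log\log n$. This loss occurs even though the boundary is known exactly. Convex polytopes retain $T^{-2\beta}$ up to the same kind of factor.

Finally, Theorem 5 removes knowledge of the assignment rule. At fixed noise, suppose only that a ball of known radius rolls on both sides of the boundary. Then $T^{-2\beta}$ remains attainable up to a power of $\log\log n$.

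The upper bounds use band-limited weights that are allowed to be exponentially large on a ball lying just outside an arm. Recorded treatment guarantees that no unit of that arm has its latent score in this ball. At fixed noise, such a weight resolves distance $T^{-2}$ across the boundary but only $T^{-1}$ along it. We average these weights over the boundary and show that the resulting tangential smoothing is nearly symmetric. Its first-order bias then cancels.

Sections 2 and 3 describe related work and the experiment. Section 4 gives the procedure, Section 5 the rates, and Section 6 the unknown-region extension and limitations. The appendices contain the kernel constructions, the lower bounds and the proofs of the main results.

## 2 Related work

### 2.1 Mismeasured running variables

Pei and Shen [2017] prove identification with one score, recorded treatment and Gaussian error. The corresponding minimax theory is in [SB]. We borrow four devices from that paper: ratios of marked and unmarked averages, polynomial inverse-heat weights, a Legendre perturbation, and the two-point transfer to honest length.

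Davezies and Le Barbanchon [2017] and Bartalotti, Brummet and Dieterle [2021] use auxiliary data on the errors. Dong and Kolesár [2023] and Eckles et al. [2025] study settings in which the observed score determines assignment. All of these papers use a scalar running variable.

### 2.2 Boundary designs

Keele and Titiunik [2015] and Cattaneo, Titiunik and Yu [2025] analyze boundary designs with accurate scores. In the review of Cattaneo, Titiunik and Yu [2026], 76 of 82 empirical papers pool along the boundary, which motivates our main target. Without noise, integration over a submanifold is known to reduce the effective dimension [Chen and Gao, 2025]. Karra, Canning and Sato [2020] discuss deliberate perturbation of released locations. We know of no earlier minimax analysis of a boundary design with contaminated coordinates.

### 2.3 Deconvolution and boundary approximation

Fan and Truong [1993] obtain the logarithmic regression rate, and Meister [2007] quantifies the benefit of compact support. One-sided support also improves logarithmic rates in Carpentier et al. [2021]. The moment-matching inequality that we use is standard [Cai and Low, 2011; Wu and Yang, 2020].

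Loustau and Marteau [2013] and Brunel, Klusowski and Yang [2021] estimate sets from noisy observations. The latter use oscillating boundaries as competing hypotheses. In our lower bound, both hypotheses share the same known boundary.

The different normal and tangential scales of polynomials near a curved boundary are familiar in approximation theory, as is their dependence on boundary smoothness [Kroó, 2013; Dai and Prymak, 2022]. Our building block is a radial relative of the classical extremal function $\cos\sqrt{x^2-a^2}$. The contribution here is the recovery of surface integrals at the finer normal scale, together with the statistical lower bounds.

## 3 Experiment, assumptions, and criteria

Fix $d\ge2$, $\beta\in(0,1]$ and $M\ge M_0(d)$, where $M_0(d)\ge2$ is a sufficiently large constant. Let $n\ge2$, $\sigma\in[0,1]$ and $R\in[4,\infty]$. All of these quantities are known.

Write $B_t$ for the closed ball of radius $t$ about the origin, with $B_\infty=\mathbb R^d$, and $B(x,t)$ for an open ball about $x$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend on $(d,\beta,M)$, and on $\Omega$ where stated. They do not depend on $(n,\sigma,R)$ except in statements about fixed noise.

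### 3.1 Latent and observed experiments

The treated region $\Omega\subset B_1$ is a nonempty open set with Lipschitz boundary $\Gamma$ and surface measure $S$. The arms are $\Omega_1=\Omega$ and $\Omega_0=\mathbb R^d\setminus\Omega$. We observe $n$ independent copies of
$$W=X+\sigma Z,\qquad D=\mathbf 1\{X\in\Omega\},\qquad Y=Y^D,$$
where $Y^0,Y^1\in[0,1]$.

**Assumption 1 (Gaussian error).** The vector $Z\sim N(0,I_d)$ is independent of $(X,Y^0,Y^1)$.

**Assumption 2 (Latent density).** The density $f$ of $X$ vanishes outside $B_R$, is at most $M$ everywhere, and is at least $1/M$ on $B_2$.

**Assumption 3 (Local smoothness).** The density $f$ and the means $\mu_j(x)=E[Y^j\mid X=x]$ have $\beta$-Hölder seminorm at most $M$ on $B_2$.

Let $\mathcal M$ be this class of laws, and put $\tau=\mu_1-\mu_0$. For a known $M$-Lipschitz weight $w:\mathbb R^d\to[1/M,M]$, the boundary average effect is
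$$\theta=\frac{\int_\Gamma\tau fw\,dS}{\int_\Gamma fw\,dS}.$$
The choice $w=1$ gives the usual pooled effect. If $\Omega=\{\psi>0\}$ for a smooth index with nonvanishing gradient on $\Gamma$, then taking $w=1/|\nabla\psi|$ on $\Gamma$ gives the ordinary discontinuity effect for the running variable $\psi(X)$.

The second target is $\tau(z_0)$ at a given $z_0\in\Gamma$. Both targets have the form $\int\tau f\,d\Lambda/\int f\,d\Lambda$. We attach the index $k=1$ to $\Lambda=w\,dS$ and the index $k=d$ to $\Lambda=\delta_{z_0}$.

### 3.2 Boundary regularity

**Definition 1 (Piecewise $C^\alpha$ regions).** For $\alpha\in[1,2]$, write $\Omega\in\mathcal D_\alpha(M)$ if the following hold.

1. Each $z\in\Gamma$ is the origin of orthonormal coordinates $(x',y)$ in which $\Omega$ coincides on $B(z,1/M)$ with $\{y<\phi(x')\}$, for an $M$-Lipschitz function $\phi$.
2. There is a 1-Lipschitz function $t:\Gamma\to[0,1/M]$ with $S\{t\le u\}\le Mu$ for $0<u<1/M$. Whenever $t(z)>0$, a representation as in item 1 holds on $B(z,t(z))$, possibly in other coordinates, with $|\nabla\phi(x')|\le M|x'|^{\alpha-1}$ almost everywhere.

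The case $\alpha=1$ consists of Lipschitz regions. A $C^{1,\alpha-1}$ boundary qualifies for large $M$, with $t\equiv1/M$. Convex polytopes and simple polygons qualify with $\alpha=2$ for large $M$. For them, take $t$ to be the distance to the other facets, capped at $1/M$.

### 3.3 Decision criteria

Let $\mathcal R(\Omega)=\inf_{\hat\theta}\sup_{\mathcal M}E|\hat\theta-\theta|$. Let $\mathcal L(\Omega)$ be the infimum of worst-case expected length over intervals with coverage at least $0.9$ throughout $\mathcal M$. Define $\mathcal R(\Omega,z_0)$ and $\mathcal L(\Omega,z_0)$ in the same way for $\tau(z_0)$. Procedures may be randomized. Except in Section 6.1, they may depend on $\Omega$.

## 4 Observable weights and finite-sample inference

The procedure is tuned by four deterministic scales.

**Definition 2 (Scales).** For the target with index $k$, put
$$s=\max\{\sigma,n^{-1/(2\beta+k)}\},\qquad \ell=1+\log(ns^{2\beta+k}),\qquad r=\min\{1,s\sqrt\ell\},$$
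$$T=\begin{cases}\sqrt\ell/s,& s\sqrt\ell\le R,\\[4pt] \dfrac{\ell}{R\log(es^2\ell/R^2)},& s\sqrt\ell>R.\end{cases}$$
For $k=1$, the normal resolution is $h=1/(rT^2)$.

Write $K(x)=\int e^{i\xi\cdot x}\hat K(\xi)\,d\xi$, and call the support of $\hat K$ the spectrum of $K$. Let $\mathcal G$ consist of the measurable functions $g$ with $|g|\le1$ on $\mathbb R^d$ and $\beta$-Hölder seminorm at most one on $B_2$.

**Definition 3 (Kernels).** Let $0<b\le\rho$ and $N\ge1$. A $(b,\rho,N)$-kernel with constant $C_0\ge1$ is a continuous integrable real function $K$ with spectrum in $B_{C_0N/b}$ and
$$\|K\|_2^2\le C_0b^{-k}e^{C_0N\rho/b}.$$
Its bias on arm $j$ is $\sup_{g\in\mathcal G}\big|\int_{\Omega_j}Kg\,dx-\int g\,d\Lambda\big|$.

Here $b$ is the tangential bandwidth, and $\rho$ is the radius of a ball placed outside the arm. Our kernels are built from
$$F(t)=\Big(\frac{\sin\sqrt t}{\sqrt t}\Big)^{2m},\qquad m=d+4.$$
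For a smooth boundary and an arm $A$, let $\nu(z)$ be the unit normal pointing into $A$. Define
$$q_z(x)=|x-z+\rho\nu(z)|^2-\rho^2,\qquad K_z=\frac{F(q_z/b^2)}{\int_AF(q_z/b^2)\,dx},\qquad K=\int K_z\,d\Lambda(z).\tag{1}$$
Lemma 4 gives a different construction for rough boundaries.

**Algorithm 1 (Boundary ratio estimator).** The inputs are constants $\rho_0\in(0,1]$ and $C_0$, and an integer $1\le N\le C_0\log^2(e\ell)$.

1. Set $\rho=\rho_0r$ and $b=\min\{\rho,50C_0N/T\}$. Choose a $(b,\rho,N)$-kernel $K_j$ with constant $C_0$ for each arm.
2. If $s\sqrt\ell\le R$ or $b=\rho$, set
$$Q_j(v)=\int e^{i\xi\cdot v+\sigma^2|\xi|^2/2}\hat K_j(\xi)\,d\xi.\tag{2}$$
Otherwise, with $L=\lfloor4TR/25\rfloor$ and $Z'\sim N(0,I_d)$, set
$$Q_j(v)=\operatorname{Re}\sum_{l=0}^{L}\frac1{l!}\int E\big[\{i\xi\cdot(v+i\sigma Z')\}^l\big]\hat K_j(\xi)\,d\xi.\tag{3}$$
3. Let $\hat A_j$ and $\hat B_j$ be the sample means of $\mathbf 1\{D=j\}YQ_j(W)$ and $\mathbf 1\{D=j\}Q_j(W)$.
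4. Let $\hat\mu_j$ be the projection of $\hat A_j/\hat B_j$ onto $[0,1]$, with $\hat\mu_j=0$ if $\hat B_j\le0$. Output $\hat\mu_1-\hat\mu_0$.

**Theorem 1 (Finite-sample certificate).** If both kernels have bias at most $\Delta$, the worst expected absolute error of Algorithm 1 over $\mathcal M$ is at most
$$\mathcal E=C\{\Delta+T^{-2}+(s/\ell^2)^\beta\}.$$
The constant depends only on $(d,\beta,M,\rho_0,C_0)$ and on a positive lower bound for the mass of $\Lambda$. The interval with radius $10\mathcal E$ about the estimate has coverage at least $0.9$ throughout $\mathcal M$.

## 5 Uniform minimax rates across noise scales and boundaries

The first characterization holds for each smooth region separately.

**Theorem 2 (Boundary average frontier).** Let $\Gamma$ be of class $C^{2,\beta}$, and use the scales with $k=1$. Uniformly over $n\ge2$, $\sigma\in[0,1]$ and $R\in[4,\infty]$,
$$\mathcal R(\Omega)\asymp\mathcal L(\Omega)\asymp h^\beta.$$
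The constants depend only on $(d,\beta,M,\Omega)$. Algorithm 1 with the kernels (1) attains both orders.

The resolution has four regimes.

| Regime | Condition | Resolution $h$ |
|---|---|---|
| Direct | $\sigma\le n^{-1/(2\beta+1)}$ | $n^{-1/(2\beta+1)}$ |
| Intermediate | $\sigma>n^{-1/(2\beta+1)}$ and $\sigma\sqrt\ell\le1$ | $\sigma\ell^{-3/2}$ |
| Bounded region | $1<\sigma\sqrt\ell\le R$ | $\sigma^2/\ell$ |
| Compact support | $\sigma\sqrt\ell>R$ | $\{R\log(e\sigma^2\ell/R^2)/\ell\}^2$ |

For fixed finite $R$, the third row merges with its neighbors, and $h^\beta$ has the order found in [SB, Theorem 2]. For $R=\infty$, the third row governs fixed noise. It appears because a ball outside the control arm must fit inside the treated region.

At a single point, the coarser tangential scale determines the rate.

**Theorem 3 (Pointwise frontier).** Let $\Gamma$ be of class $C^\infty$, and use the scales with $k=d$. Uniformly over $z_0\in\Gamma$, $n\ge2$, $\sigma\in[0,1]$ and $R\in[4,\infty]$,
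$$\mathcal R(\Omega,z_0)\asymp\mathcal L(\Omega,z_0)\asymp T^{-\beta}.$$
The constants depend only on $(d,\beta,M,\Omega)$.

Rough boundaries connect these two behaviors.

**Theorem 4 (Effect of boundary roughness).** Let $\alpha\in[1,2]$ and $k=1$. The following hold for both $\mathcal V=\mathcal R$ and $\mathcal V=\mathcal L$.

(a) For all $\Omega\in\mathcal D_\alpha(M)$ and all $(n,\sigma,R)$,
$$h^\beta\lesssim\mathcal V(\Omega)\lesssim\log^5(e\ell)\,(h+T^{-\alpha})^\beta.$$

(b) For all $(n,\sigma,R)$,
$$\sup_{\Omega\in\mathcal D_\alpha(M)}\mathcal V(\Omega)\gtrsim(h+T^{-\alpha})^\beta.$$

(c) There is a single $\Omega\in\mathcal D_\alpha(M)$ such that, for every fixed $\sigma\in(0,1]$ and $R$, and all sufficiently large $n$,
$$\mathcal V(\Omega)\gtrsim T^{-\alpha\beta}/\log^6(e\ell).$$

Note that $\ell\le\log(en)$ and $T^{-2}\le h$. Hence $C^{1,1}$ regions and convex polytopes attain the frontier of Theorem 2 up to a power of $\log\log n$.

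## 6 Interpretation and extensions

### 6.1 An unknown assignment rule

Let $\mathcal U(M)$ consist of the regions $\Omega\subset B_1$ whose boundary is touched at every point by two open balls of radius $1/M$, one in each arm. Such a boundary is $C^{1,1}$, and its normal has a Lipschitz constant controlled by $M$ [Walther, 1999]. In particular, $\mathcal U(M)\subset\mathcal D_2(M')$ with $t\equiv1/M'$, for some $M'=M'(d,M)\ge M$.

**Theorem 5 (Unknown region).** Let $k=1$ and suppose $s\sqrt\ell>1$, as holds for every fixed $\sigma>0$ and large $n$. There is an estimator that does not depend on $\Omega$ and satisfies
$$\sup_{\Omega\in\mathcal U(M)}\sup_{\mathcal M}E|\hat\theta-\theta|\lesssim\log^5(e\ell)\,h^\beta.$$
There is also an interval, not depending on $\Omega$, whose length obeys this bound and whose coverage is at least $0.9$ over all these regions and laws. For every $\Omega\in\mathcal U(M)$, both minimax criteria are $\gtrsim h^\beta$ even when $\Omega$ is known.

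### 6.2 Fixed-noise comparison

The following table fixes $\sigma>0$. Starred rows hold up to powers of $\log\log n$.

| Target and boundary | $R=\infty$ | Fixed $R<\infty$ |
|---|---|---|
| Average, $C^{2,\beta}$ | $(\log n)^{-\beta}$ | $(\log\log n/\log n)^{2\beta}$ |
| Average, convex polytope or unknown region in $\mathcal U(M)$\* | $(\log n)^{-\beta}$ | $(\log n)^{-2\beta}$ |
| Average, worst region in $\mathcal D_\alpha(M)$\* | $(\log n)^{-\alpha\beta/2}$ | $(\log n)^{-\alpha\beta}$ |
| One point, $C^\infty$ | $(\log n)^{-\beta/2}$ | $(\log\log n/\log n)^\beta$ |

Thus averaging along a smooth boundary squares the attainable error. Averaging along the worst Lipschitz boundary does not improve the power of $\log n$.

### 6.3 Limitations and future work

The noise law and $\beta$ are known, $\beta\le1$, and the treated region is bounded. We assume a locally Hölder density, whereas [SB] needs only continuity. Here the density determines the weights along the boundary.

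Theorems 4 and 5 leave powers of $\log\log n$ undetermined. Theorem 5 does not cover rapidly vanishing noise, and we make no claim that its estimator is computationally efficient. The constants depend on dimension and have not been optimized.

# Appendices

## A Boundary kernels and Gaussian inversion

### A.1 Scales and inversion

Put $\omega=s\sqrt\ell/R$. Checking the branches of Definition 2, and using $\log(e\omega^2)\le2\omega$ for $\omega\ge1$, gives
$$s\le r\le1,\qquad \tfrac12\sqrt\ell\le rT\le\ell,\qquad T\le\frac\ell s,\qquad \max\Big\{\frac1{T^2},\frac1{T\ell},\frac s{\ell^2}\Big\}\le\frac1{rT^2}\le4.\tag{4}$$
Also $n=s^{-2\beta-k}e^{\ell-1}$. If $s>\sigma$, then $\ell=1$. It follows that
$$s\sqrt\ell>1\quad\Longrightarrow\quad s=\sigma,\quad r=1,\quad \log n\le(d+2)\ell.\tag{5}$$

**Lemma 1 (Inversion).** Put $\varepsilon=1/50$. Suppose a continuous real function $K$ has spectrum in $B_{\varepsilon T}$ and $\|K\|_2^2\lesssim T^ke^{\varepsilon rT}$. Define $Q$ by (2) if $\omega\le1$, and by (3) otherwise. Then, throughout $\mathcal M$,
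$$\sup_{x\in B_R}|EQ(x+\sigma Z)-K(x)|\lesssim e^{-\varepsilon T},\qquad \frac{EQ(W)^2}n\lesssim s^{2\beta}e^{-\ell/2}.\tag{6}$$

*Proof.* 1. Suppose $\omega\le1$. Formula (2) is exactly unbiased. The density of $W$ is at most $M$, and $\sigma T\le\sqrt\ell$. Plancherel's identity and (4) give
$$EQ(W)^2\le Me^{\varepsilon^2\ell}\|K\|_2^2\lesssim\ell^ks^{-k}e^{2\varepsilon\ell}.$$
Division by $n$ proves (6).

2. Suppose $\omega>1$. Then $r=1$, $TR=\ell/\log(e\omega^2)$ and $L=\lfloor8\varepsilon TR\rfloor$. Cauchy–Schwarz gives $\|\hat K\|_1\lesssim T^de^{\varepsilon T/2}$.

The variable $\xi\cdot(Z+iZ')$ is rotation invariant in $\mathbb C$, so its positive integer moments vanish. Hence $EQ(x+\sigma Z)$ is the degree-$L$ Taylor polynomial of $K$ at zero. On $B_R$, its error is at most
$$\|\hat K\|_1\frac{(\varepsilon TR)^{L+1}}{(L+1)!}\le\|\hat K\|_1(e/8)^{L+1}\le\|\hat K\|_1e^{-8\varepsilon TR}\lesssim e^{-\varepsilon T}.$$

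We have $E|Z_1+iZ_1'|^{2l}=2^ll!\le(2l)^l$. Since $2L\le\ell$, we also have $R+\sigma\sqrt{2l}\le R(1+\omega)\le Re\omega^2$ for $l\le L$. Jensen's and Minkowski's inequalities therefore give, for $x\in B_R$,
$$\{EQ(x+\sigma Z)^2\}^{1/2}\le\|\hat K\|_1\sum_{l\le L}\frac{\{\varepsilon T(R+\sigma\sqrt{2l})\}^l}{l!}\le\|\hat K\|_1(e\omega^2)^Le^{\varepsilon TR}\le\|\hat K\|_1e^{9\varepsilon\ell}.$$
Thus $EQ(W)^2\lesssim\ell^{2d}e^{19\varepsilon\ell}$. Since $19\varepsilon<1/2$, division by $n$ proves (6). ∎

### A.2 The ball profile

The function $F$ is entire and is nonnegative on $\mathbb R$. For $t\ge0$,
$$F(t)\le1,\qquad F(t)+|F'(t)|\lesssim(1+t)^{-m}.\tag{7}$$
Also $F\ge F(1)>0$ on $[0,1]$.

**Lemma 2 (Ball profile).** Let $0<b\le\rho$, $|x_0-z|\le\rho$, $0\le\rho'\le\rho$ and $1\le\gamma\lesssim1$. Then
$$\Theta(x)=F\big((|x-x_0|^2-\rho'^2)/(\gamma b^2)\big)$$
has spectrum in $B_{2m/b}$. On $\mathbb R^d$, it satisfies $\Theta(x)\lesssim e^{C\rho/b}(1+|x-z|/b)^{-2m}$.

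*Proof.* For a complex vector $v$ and the bilinear dot product,
$$(\operatorname{Im}\sqrt{v\cdot v})^2=\tfrac12\{|v\cdot v|-\operatorname{Re}(v\cdot v)\}\le|\operatorname{Im}v|^2.$$
Take $v=(x+iy-x_0,i\rho')\in\mathbb C^{d+1}$ and use $|\sin\zeta/\zeta|\le e^{|\operatorname{Im}\zeta|}$. This gives $|\Theta(x+iy)|\le e^{2m(\rho+|y|)/b}$. The Paley–Wiener–Schwartz theorem yields the spectral claim.

If $|x-z|\ge4\rho$, then $|x-x_0|^2-\rho'^2\ge|x-z|^2/2$, and (7) applies. Otherwise, use the exponential bound together with $(1+4\rho/b)^{2m}\le e^{8m\rho/b}$. ∎

### A.3 Smooth boundaries

We repeatedly use that $|g(x)-g(z)|\le2|x-z|^\beta$ for $g\in\mathcal G$, $z\in B_1$ and every $x$.

**Lemma 3 (Cancellation of tangential bias).** Let $\Gamma$ be $C^{2,\beta}$. There is $\rho_0>0$ such that, for $0<b\le\rho\le\rho_0$, formula (1) defines a $(b,\rho,1)$-kernel. Its bias on $A$ is $O((b^2/\rho)^\beta)$ for $k=1$ and $O(b^\beta)$ for $k=d$. Constants may depend on $\Omega$, but not on $b$, $\rho$ or $z_0$.

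*Proof.* Choose $\rho_0\le1/2$ so that the two tangent open balls of radius $2\rho_0$ at each boundary point lie in the respective arms. Then $(z,t)\mapsto z+t\nu(z)$, for $0<t<\rho_0$, parametrizes the part of $A$ within distance $\rho_0$ of $\Gamma$. Its Jacobian is $J(z,t)=1+O(t)$. Put
$$a=b^2/\rho,\qquad F_z=F(q_z/b^2),\qquad I(z)=\int_AF_z.$$
Then $b^2\le a\le b$.

1. *Concentration.* We have $q_z(x)=|x-z|^2+2\rho\nu(z)\cdot(x-z)$. The tangent balls of radii $2\rho_0$ and $\rho$ outside $A$ give, respectively,
$$q_z(x)\ge\tfrac12|x-z|^2,\qquad q_z(x)\ge2\rho\operatorname{dist}(x,\Gamma)\qquad(x\in A).$$
Points of $A$ outside the tube therefore contribute $O(b^{2m})$ to $I(z)$.

Inside the tube, write $x=z'+t\nu'$, with $\nu'=\nu(z')$, $\nu=\nu(z)$ and $\delta=z'-z$. Since $t\le|x-z|$, we have $|\delta|\le2|x-z|$. Hence
$$1+q_z(x)/b^2\gtrsim\Xi:=1+|\delta|^2/b^2+t/a.\tag{8}$$
We will use
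$$\int_0^\infty\Xi^{2-m}dt\lesssim a(1+|\delta|/b)^{-2d-2},\qquad \sup_x\int_\Gamma(1+|x-z|/b)^{-d}dS(z)\lesssim b^{d-1}.\tag{9}$$

The points $z+u+t\nu$ with $u\perp\nu$, $|u|\le b/4$ and $a/8\le t\le a/4$ lie in the tangent ball inside $A$. On this set $q_z\le b^2$. Together with (7)–(9), this gives $I(z)\asymp b^{d-1}a$.

In the tube, $|x-z|^\beta\lesssim b^\beta\Xi$. Thus $\int_AK_z|g-g(z)|\lesssim b^\beta$, which is the bias bound for $k=d$.

2. *Near symmetry.* Define
$$\kappa(z,z')=\int_0^{\rho_0}F_z(z'+t\nu')J(z',t)\,dt.$$
Expanding both sides gives the identity
$$q_z(z'+t\nu')-q_{z'}(z+t\nu)=2(t+\rho)(\nu+\nu')\cdot\delta.\tag{10}$$
In tangent coordinates at $z$, write a nearby boundary point as $z'=(u,\phi(u))$, and let $H_z$ be the Hessian of $\phi$ at zero. Then
$$\nu\cdot\delta=\tfrac12u^\top H_zu+O(|u|^{2+\beta}),\qquad \nu'\cdot\delta=-\tfrac12u^\top H_zu+O(|u|^{2+\beta}).$$
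The curvature terms cancel in (10). Its right side is therefore $O(|\delta|^{2+\beta})$, a bound that is trivial for distant pairs.

Both arguments of $F$ obey (8). By (7) and the mean value theorem, the integrands defining $\kappa(z,z')$ and $\kappa(z',z)$ differ by
$$O\big((|\delta|^{2+\beta}/b^2+t)\,\Xi^{-m}\big)=O(b^\beta\Xi^{2-m}).$$
Consequently,
$$\kappa(z,z')+b^{-\beta}|\kappa(z,z')-\kappa(z',z)|\lesssim a(1+|\delta|/b)^{-2d-2}.\tag{11}$$

3. *The normalizer.* In the same chart, $dS=(1+O(|u|^2))du$ and
$$q_z(z'+t\nu')=u^\top(\mathrm{Id}+\rho H_z)u+t^2+2\rho t+O(|u|^{2+\beta}+t|u|^2).$$
Since $\|\rho H_z\|\le1/2$, the leading expression also obeys (8). Replace $q_z$ by this expression and both Jacobians by one. The integrand changes by $O(b^\beta\Xi^{2-m})$. Points outside a fixed chart contribute $O(b^{2m})$ to either integral. A linear change of $u$ now gives
$$I(z)=I_0\det(\mathrm{Id}+\rho H_z)^{-1/2}+O(b^{\beta}b^{d-1}a),$$
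where
$$I_0=\int_{\mathbb R^{d-1}}\int_0^{\rho_0}F\big((|u|^2+t^2+2\rho t)/b^2\big)\,dt\,du\lesssim b^{d-1}a$$
does not depend on $z$. The determinant is $\beta$-Hölder in $z$. Hence
$$\Big|\frac{w(z)}{I(z)}-\frac{w(z')}{I(z')}\Big|\lesssim\frac{b^\beta(1+|\delta|/b)}{b^{d-1}a}.$$
Put $P(z,z')=w(z)\kappa(z,z')/I(z)$. Combining the last bound with (11),
$$|P(z,z')-P(z',z)|\lesssim b^{1-d+\beta}(1+|\delta|/b)^{-2d-1}.\tag{12}$$

4. *Bias of the average.* The bias at $g\in\mathcal G$ is
$$\int_\Gamma w(z)\int_AK_z(x)\{g(x)-g(z)\}\,dx\,dS(z).$$
Discarding points outside the tube costs $O(b^2)$. Replacing $g(z'+t\nu')$ by $g(z')$ costs $O(a^\beta)$, because $t^\beta\le a^\beta\Xi$. What remains is
$$\iint P(z,z')\{g(z')-g(z)\}\,dS\,dS=\frac12\iint\{P(z,z')-P(z',z)\}\{g(z')-g(z)\}\,dS\,dS.$$
By (9) and (12), this is $O(b^{2\beta})=O(a^\beta)$.

5. *Size.* Lemma 2 gives the spectral bound and $\|K_z\|_2^2\lesssim b^{2-d}a^{-2}e^{C\rho/b}$. For $k=1$, it also gives $\|K\|_\infty\lesssim a^{-1}e^{C\rho/b}$ and $\|K\|_1\lesssim ba^{-1}e^{C\rho/b}$. Since $1/a=(\rho/b)/b$, these imply the norm bound in Definition 3. ∎

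### A.4 Rough boundaries

Call a function Gevrey if its derivatives satisfy $|\partial^\gamma G|\le C^{|\gamma|+1}(\gamma!)^2$. This class contains compactly supported bumps. It is closed under products and, on compact sets, under analytic substitution [Hörmander, 1990, Sections 1.4 and 8.4].

A Gevrey function on a fixed cube has degree-$N$ polynomial approximants with error $O(e^{-c\sqrt N})$. Indeed, after substituting cosines, its Fourier coefficients are $O(e^{-c\sqrt{|l|}})$, and one truncates the series.

**Lemma 4 (Piecewise $C^\alpha$ kernels).** Let $k=1$, $\Omega\in\mathcal D_\alpha(M)$, $0<b\le\rho\le1/M$ and $N\ge1$. Each arm has a $(b,\rho,N)$-kernel $K$, with constant depending only on $(d,M)$, whose bias is
$$\lesssim b^{\alpha\beta}+(b^2/\rho)^\beta\log(e\rho/b)+b^\beta e^{-c\sqrt N}.\tag{13}$$
Put $\Sigma=\{x:\operatorname{dist}(x,\Gamma)\le b^2\}$. If $\alpha=2$, $t\equiv\rho=1/M$ and $b$ is below a positive constant, then also $\int_\Sigma|K|\lesssim e^{-c\sqrt N}$.

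*Proof.* Let $A$ be the arm. Take a nonnegative Gevrey function $\chi$, supported in $[-1,1]^d$, whose integer translates sum to one. Put $\chi_i(x)=\chi(x/b-i)$.

For each of the $O(b^{1-d})$ supports that meet $\Gamma$, choose a point $z_i$ in the intersection. The support lies within distance $c_db$ of $z_i$, where $c_d=2\sqrt d$. With a large constant $C_1$, set
$$t_i=t(z_i),\qquad \lambda_i=\int_\Gamma\chi_iw\,dS,\qquad a_i=\min\Big\{b,\ C_1\Big(b^\alpha+\frac{b^2}{\min(\rho,t_i)}\Big)\Big\},$$
where $a_i=b$ if $t_i=0$. We construct $K=\sum_iK_i$ so that, for $g\in\mathcal G$,
$$\Big|\int_AK_ig-\int_\Gamma\chi_iwg\,dS\Big|\lesssim b^{d-1}\big(a_i^\beta+b^\beta e^{-c\sqrt N}\big).\tag{14}$$

1. *Cells with $a_i=b$.* Take $\Theta=F(|x-z_i|^2/b^2)$ and $K_i=\lambda_i\Theta/\int_A\Theta$. The Lipschitz condition gives $\int_A\Theta\gtrsim b^d$ and $\lambda_i\lesssim b^{d-1}$. The two measures in (14) have equal mass. Subtracting $g(z_i)$ proves (14).

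2. *Geometry of the other cells.* Suppose $a_i<b$, and put $\rho_i=b^2/a_i$. Then
$$b<\rho_i\le\min(\rho,t_i)/C_1,\qquad \rho_ib^\alpha\le b^2/C_1.$$
Use the chart of Definition 1(2) at $z_i$, oriented so that $A$ lies above the graph.

For $x\in\bar A$ with $|x|<t_i$, we have $y\ge-M|x'|^\alpha\ge-Mb^\alpha(1+|x|^2/b^2)$. For $|x|\ge t_i$, we have $\rho_i|y|\le|x|^2/C_1$. In both cases,
$$\rho_iy\ge-(M/C_1)(b^2+|x|^2).$$
A displacement of size $b^2$ changes $\rho_iy$ by at most $b^2/C_1$, and changes $b^2+|x|^2$ by a bounded factor. For large $C_1$, it follows that $2\rho_iy\ge-(b^2+|x|^2)/2$ on $A\cup\Sigma$.

Define
$$q=b^2+|x|^2+2\rho_iy,\qquad \zeta=(x'/b,\,y/a_i),\qquad \Theta=F\big(q/\{(c_d^2+9)b^2\}\big).$$
On $A\cup\Sigma$, we have $q\ge\max\{(b^2+|x|^2)/2,\,2\rho_i|y|\}$. Therefore
$$0\le\Theta\lesssim(1+|\zeta|)^{-m}\quad\text{on }A\cup\Sigma.\tag{15}$$
For large $C_1$, the box $\{|\zeta'|\le c_d,\ 1\le\zeta_d\le2\}$ lies in $A\setminus\Sigma$. On this box, $\Theta\ge F(1)$.

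3. *An ideal local kernel.* Let $p_1$ be a Gevrey probability density supported in $[1,2]$. Let $p_2$ be one supported in the unit ball of $\mathbb R^{d-1}$. Set
$$G(\zeta)=p_1(\zeta_d)\{w(z_i)\chi_i(b\zeta',0)+\gamma p_2(\zeta')\},\qquad K_i^0=G(\zeta)/a_i,$$
and choose $\gamma$ so that $\int K_i^0=\lambda_i$.

In the coordinate $x'$, the density of $\chi_iw\,dS$ differs from $w(z_i)\chi_i(x',0)$ by
$$O(|\phi|/b+b+|\nabla\phi|)=O(a_i/b).$$
Thus $\gamma=O(a_i/b)$, and $G$ has uniform Gevrey bounds.

Subtract $g(z_i)$, and then replace $g(x',y)$ by $g(x',\phi(x'))$. This gives
$$\Big|\int K_i^0g-\int_\Gamma\chi_iwg\,dS\Big|\lesssim b^{d-1}\{a_i^\beta+(a_i/b)b^\beta\}\lesssim b^{d-1}a_i^\beta.\tag{16}$$

4. *Band-limited approximation.* By (15), the map $V=(\Theta,\Theta\zeta)$ sends $A\cup\Sigma$ into a fixed cube centered at zero. Let $\eta$ be a Gevrey cutoff that equals zero below $F(1)/2$ and one above $F(1)$. Put
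$$\tilde G(v_0,v)=\eta(v_0)G(v/v_0)/v_0.$$
This function has uniform Gevrey bounds, and $G(\zeta)=\Theta\tilde G(V)$.

Approximate $\tilde G$ on the cube by a polynomial $p$ of degree $N$, with error $O(e^{-c\sqrt N})$. Define
$$K_i=a_i^{-1}\Theta\,\{p(V)+\gamma'\},$$
choosing $\gamma'$ so that $\int_AK_i=\lambda_i$. Then $|\gamma'|\lesssim e^{-c\sqrt N}$, and
$$|K_i-K_i^0|\lesssim e^{-c\sqrt N}\,\Theta/a_i\quad\text{on }A\cup\Sigma.\tag{17}$$
The two kernels have equal mass on $A$, and $|x-z_i|\le b|\zeta|$. Equations (15)–(17) therefore prove (14).

They also give $\int_\Sigma|K_i|\lesssim b^{d-1}e^{-c\sqrt N}$. Under the last hypotheses of the lemma, every cell has $a_i<b$. Summing proves the bound on $\Sigma$.

5. *Summation.* The sets $\Gamma\cap B(z_i,b)$ have area $\gtrsim b^{d-1}$ and bounded overlap. Definition 1(2) thus gives
$$\#\{i:t_i\le u\}\lesssim(u+b)b^{1-d}.$$
Also $a_i\lesssim b^\alpha+b^2/\rho+\min(b,b^2/t_i)\mathbf 1\{t_i<\rho\}$.

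Consider the contribution of the last term to $\sum_ib^{d-1}a_i^\beta$. Cells with $t_i\le b$ contribute $O(b^{1+\beta})=O(b^{2\beta})$. Each dyadic range $u<t_i\le2u$, with $b\le u<\rho$, contributes $O(u(b^2/u)^\beta)=O(b^{2\beta})$. Summing (14) proves (13).

6. *Size.* Lemma 2 applies to each $\Theta$. Since $|\zeta|\le(\rho/b)|x-z_i|/b$, it gives $|V|\lesssim e^{C\rho/b}$ on $\mathbb R^d$. Chebyshev's growth bound along lines through zero gives $|p(v)|\lesssim\{C(1+|v|)\}^N$. Thus, for both kinds of cell,
$$|K_i(x)|\lesssim b^{-1}e^{CN\rho/b}(1+|x-z_i|/b)^{-2m}.$$
Summing gives $\|K\|_\infty\lesssim b^{-1}e^{CN\rho/b}$ and $\|K\|_1\lesssim e^{CN\rho/b}$. Each $K_i$ is a sum of products of at most $N+1$ functions with spectrum in $B_{2m/b}$. This verifies Definition 3. ∎

## B Lower bounds for the observed experiment

### B.1 Correcting polynomial moments

We use Markov's inequality on a ball [Kellogg, 1928]: on a closed unit ball, a polynomial of degree at most $L$ satisfies $\sup|\nabla p|\le L^2\sup|p|$. Write $\|p\|_E=\sup_E|p|$.

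**Lemma 5 (Moment correction).** Let $E$ be a bounded union of closed unit balls, and let $L\ge1$. Let $\Phi$ be a linear functional on polynomials of degree at most $L$, with $|\Phi p|\le\eta\|p\|_E$. There is a Lipschitz function $v$, vanishing outside the interior of $E$, such that $\int vp=\Phi p$ for these polynomials and
$$\|v\|_\infty+\operatorname{Lip}(v)\lesssim L^{2d+4}\eta.$$

*Proof.* Put $\varpi(x)=\min\{1,\operatorname{dist}(x,E^c)\}$. Choose a point of $E$ where $|p|\ge\frac34\|p\|_E$. It belongs to a ball of radius $1/(8L^2)$ inside one of the unit balls. By Markov's inequality, $|p|\ge\frac12\|p\|_E$ on this small ball. On its concentric half, $\varpi\ge1/(16L^2)$. Hence
$$\int p^2\varpi\gtrsim L^{-2d-2}\|p\|_E^2.$$
Let the polynomial $q$ represent $\Phi$ in $L^2(\varpi)$. Then
$$L^{-2d-2}\|q\|_E^2\lesssim\Phi q\le\eta\|q\|_E.$$
Take $v=q\varpi$ and apply Markov's inequality once more. ∎

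### B.2 From local cancellation to statistical lower bounds

**Definition 4 (Witness).** An $(r,N)$-witness of index $k$ is a function $u$ on $\mathbb R^d$ with the following properties.

1. It is supported in $B_2$, satisfies $\|u\|_\infty\lesssim r^\beta$, and has $\beta$-Hölder seminorm $\lesssim1$.
2. The measure $u\mathbf 1_{\Omega_0}dx$ is a sum or integral of signed measures. Each is carried by a ball of radius $r$ and annihilates all polynomials of degree at most $N$.
3. The total variations of these measures sum or integrate to $O(r^{\beta+k})$.

The next lemma lets one local construction serve every support radius.

**Lemma 6 (Transfer).** There is a constant $C_2$ with the following property. If $u_1$ is an $(r,N)$-witness of index $k$ with $N=\lceil C_2rT\rceil$, then both minimax criteria for the corresponding target are $\gtrsim|\int u_1\,d\Lambda|/\Lambda(\Gamma)$.

*Proof.* Let $\varphi_\sigma$ be the $N(0,\sigma^2I_d)$ density, with convolution interpreted as the identity when $\sigma=0$. Take
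$$f(x)\propto(1+|x|^2)^{-d}\mathbf 1_{B_R}(x).$$
The normalizing constant is of order one. This density satisfies Assumptions 2 and 3 when $M\ge M_0(d)$.

1. *Two laws.* Suppose $u$ is supported in $B_R$, equals $u_1$ on $B_2$, and satisfies
$$\|u/f\|_\infty\lesssim1,\qquad n\,\|u/f\|_\infty\,\|(u\mathbf 1_{\Omega_0})*\varphi_\sigma\|_1\lesssim1.\tag{18}$$
Use Bernoulli outcomes with $\mu_1=1/2$ and $\mu_0^\pm=1/2\pm c_*u/f$. For a small constant $c_*$, both laws belong to $\mathcal M$ and have means in $[1/4,3/4]$.

The treated observations have the same law under both alternatives. Summing over the two untreated outcome cells gives
$$\chi^2\le32c_*^2\int\frac{\{(u\mathbf 1_{\Omega_0})*\varphi_\sigma\}^2}{(f\mathbf 1_{\Omega_0})*\varphi_\sigma}\le32c_*^2\|u/f\|_\infty\|(u\mathbf 1_{\Omega_0})*\varphi_\sigma\|_1.$$
By (18), we can arrange $n\chi^2\le1/100$. The sample laws then have total variation distance at most $\frac12(e^{1/100}-1)^{1/2}<1/5$.

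The targets differ by $\Delta_*=2c_*|\int u_1d\Lambda|/\int f\,d\Lambda$. The two risks of any estimator sum to at least $4\Delta_*/5$. An honest interval contains both targets with probability at least $3/5$ under either law. Independent randomization changes neither bound. It remains to obtain (18).

2. *Moment matching.* Let $\sigma>0$. Suppose a signed measure $\upsilon$ is carried by a ball of radius $a$, centered at zero without loss of generality, and annihilates polynomials of degree at most $L$. Put $\lambda=a^2/\sigma^2$ and assume $L\ge\lambda$. Cauchy–Schwarz and Gaussian integration give
$$\|\upsilon*\varphi_\sigma\|_1^2\le\int\frac{(\upsilon*\varphi_\sigma)^2}{\varphi_\sigma}=\iint e^{x\cdot x'/\sigma^2}d\upsilon(x)\,d\upsilon(x')\le\|\upsilon\|^2\sum_{l>L}\frac{\lambda^l}{l!}\le\|\upsilon\|^2\Big(\frac{e\lambda}L\Big)^L.\tag{19}$$

3. *The case $s\sqrt\ell\le1$.* Take $u=u_1$. If $s>\sigma$, then $nr^{2\beta+k}=1$. Contraction of the $L^1$ norm under convolution proves (18).

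If $s=\sigma$, then $r^2/\sigma^2=\ell=rT$. Apply (19) to each component of the witness. For $C_2\ge e^2$, the second expression in (18) is
$$\lesssim nr^{2\beta+k}e^{-2\ell}=\ell^{\beta+k/2}e^{-\ell-1}\lesssim1.$$

4. *The case $s\sqrt\ell>1$.* Now (5) holds. Put
$$R'=\min\{R,4\sigma\sqrt\ell\},\qquad L=\lceil C_3TR'\rceil,\qquad \lambda=R'^2/\sigma^2,$$
where $C_3=\max\{16e^2,4(d+2)\}$. By (4), $4\le R'\le8T$.

If $\omega\le1$, then $L\ge C_3\ell$ and $\lambda\le16\ell$. If $\omega>1$, then $\lambda=\ell/\omega^2$ and $L\ge C_3\ell/\log(e\omega^2)$, so $e\lambda/L\le1/(e\omega)$. In both cases,
$$(e\lambda/L)^{L/2}\le e^{-C_3\ell/4}\le1/n.\tag{20}$$

We extend the cancellation from degree $N$ to degree $L$ using the annulus $E=\{2\le|x|\le R'\}$. This set lies in $\Omega_0\cap B_R$ and is a union of closed unit balls.

Let $p$ have degree at most $L$ and $\|p\|_E\le1$. For a unit vector $e_0$, write $p(te_0)=p_0(t^2)+tp_1(t^2)$. Both $p_0$ and $p_1$ are bounded by one on $[4,R'^2]$. Map this interval affinely onto $[-1,1]$. For complex $|t|\le4$, the image $\zeta$ of $t^2$ is within $54/R'^2$ of $-1$. Bernstein's growth bound gives
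$$|p_j(t^2)|\le\max_\pm\big|\zeta\pm\sqrt{\zeta^2-1}\big|^L\le(1+C/R')^L\lesssim e^{C_4T},$$
where $C_4$ depends only on $d$.

By Cauchy's estimate, the degree-$l$ homogeneous part of $p$ is $O(e^{C_4T}2^{-l})$ on $B_2$. The witness annihilates the parts with $l\le N$. If $C_2\ge(C_4+1)/\log2$, then
$$\Big|\int_{\Omega_0}u_1p\Big|\lesssim e^{C_4T}2^{-N}\le e^{-T}.$$

Apply Lemma 5 to this functional, obtaining $v$, and put $u=u_1-v$. The function $v$ vanishes on $B_2$. Since $L\lesssim T^2$ and $R'\lesssim T$,
$$\|v/f\|_\infty+\|v\|_1\lesssim T^Ce^{-T}\lesssim1.$$
The measure $u\mathbf 1_{\Omega_0}dx$ is carried by $B_{R'}$ and annihilates degree $L$. Equations (19) and (20) prove (18). ∎

### B.3 Three witnesses

**Lemma 7 (Normal witness).** Let $\Omega\in\mathcal D_1(M)$, $0<r\le1$ and $N\ge1$. There is an $(r,N)$-witness of index one with $\int_\Gamma uw\,dS\gtrsim(r/N^2)^\beta$.

*Proof.* We place a simplified version of the perturbation in [SB] along parallel lines. Let $P_l$ be the Legendre polynomial with $P_l(1)=1$. Put $g(t)=(1-t)P_{N+2}(1-2t)$ on $[0,1]$, $g(t)=1+t$ on $[-1,0]$, and $g=0$ elsewhere. Then $g(0)=1$, $|g|\le1$ and $\operatorname{Lip}(g)\lesssim N^2$. On $[0,1]$, $g$ is orthogonal to polynomials of degree at most $N$.

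Take a chart from Definition 1(1). With a small constant $a_0$, put $a=a_0r$ and
$$u(x',y)=(a/N^2)^\beta\,(1-|x'|/a_0)_+\,g\big((y-\phi(x'))/a\big).$$
Its support lies in the chart. The inequality $\min(1,t)\le t^\beta$ gives its Hölder bound. Its restriction to $\Omega_0$ decomposes into vertical segments of length $a$, and each annihilates degree $N$. The mass bound and the lower bound on the trace follow directly. ∎

For the next two lemmas, write $x=(x_1,x'',y)$. The variable $x''$ is absent when $d=2$.

**Lemma 8 (Corrugation witness).** Fix $c_0>0$. Let $J$ be an interval, $N\ge1$, $r\le1$ and $0<\delta\le p$, with $2(N+1)p\le\min\{r,|J|\}$. Suppose that the box $J\times[-c_0,c_0]^{d-2}\times[-2\delta,2\delta]$ lies in $B_2$, and that in this box
$$\Omega_0=\{y\ge\delta\cos(2\pi x_1/p)\}.$$
There is an $(r,N)$-witness of index one with $\int_\Gamma uw\,dS\gtrsim|J|\delta^\beta$.

*Proof.* Let $\mathsf B$ be the $(N+1)$-fold convolution of $\mathbf 1_{[0,1]}$. Its Fourier transform has zeros of order $N+1$ on $2\pi\mathbb Z\setminus\{0\}$. Hence, for every polynomial $q$ of degree at most $N$, the periodization of $q\mathsf B$ is constant. This is the Strang–Fix property. It follows that $\int q\mathsf BH=0$ whenever $H$ is bounded, 1-periodic and has mean zero.

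Let $x_J$ be the left endpoint of $J$. Let $\chi(x_1)$ be the sum of those functions $\mathsf B((x_1-x_J)/p-i)$, $i\ge0$, that are supported in $J$. Then $0\le\chi\le1$ and $\int\chi\ge|J|/2$. The derivative of the sum telescopes, giving $\operatorname{Lip}(\chi)\le1/p$.

For $|t|\le1/2$, let $\bar c(t)$ be the mean of $\cos\vartheta$ over $\{\vartheta\in[0,2\pi]:\cos\vartheta\le t\}$. This function is smooth, and $\bar c(t)<t$. Define
$$u(x)=\delta^\beta\chi(x_1)\,(1-|x''|/c_0)_+\,(1-2|y|/\delta)_+\,\{\cos(2\pi x_1/p)-\bar c(y/\delta)\}.$$
It has size $O(\delta^\beta)$, Lipschitz constant $O(\delta^{\beta-1})$ and $L^1$ norm $O(\delta^{\beta+1})$.

For fixed $(x'',y)$, the last factor times $\mathbf 1_{\Omega_0}$ is $p$-periodic in $x_1$, with mean zero. Each spline term therefore gives a measure that annihilates degree $N$. It is carried by a segment of length $(N+1)p\le r$. Thus $u$ is a witness.

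On $\Gamma$, put $t=\cos(2\pi x_1/p)$. The last two factors become $(1-2|t|)_+(t-\bar c(t))$. This is a nonnegative periodic function whose mean is a positive absolute constant. The periodization of $\chi$ is constant, and $dS\ge dx'$. The trace bound follows. ∎

**Lemma 9 (Tangential witness).** Let $\Gamma$ be $C^\infty$, $z_0\in\Gamma$, $0<r\le1$ and $N\ge1$. There is an $(r,N)$-witness of index $d$ with $u(z_0)\asymp(r/N)^\beta$. Constants may depend on $\Omega$.

*Proof.* Put $j=2d+6$, $a=a_0r$ and $A=(\Omega_0-z_0)/a$. For a small constant $a_0\le1/7$, the following hold in tangent coordinates.

- On $B_{10}$, $A=\{y\ge\phi(x')\}$, where $\phi$ and its derivatives through order $j$ are bounded by one.
- Every point of $A$ lies in a closed unit ball contained in $A$.

Let $E$ be the union of the closed unit balls in $A$ that meet $B_5$. Then $A\cap B_5\subset E\subset B_7$.

1. *A tangential profile.* Define $\psi$ on $[-1,1]$ by
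$$\psi(\sin\vartheta)=\cos\{(2jN+6)\vartheta\}\,\cos^3\vartheta\,\Big(\frac{\sin N\vartheta}{N\sin\vartheta}\Big)^j,\qquad|\vartheta|\le\pi/2,$$
and set it to zero elsewhere. Then
$$\psi(0)=1,\qquad |\psi(t)|\le\min\{1,|Nt|^{-j}\},\qquad \operatorname{Lip}(\psi)\lesssim N.$$
The last bound uses Bernstein's inequality for trigonometric polynomials.

The function $\psi$ annihilates every polynomial $q$ of degree at most $jN$. To see this, substitute $t=\sin\vartheta$ in $\int\psi q$. The integrand is invariant under $\vartheta\mapsto\pi-\vartheta$, so the integral is half the integral over a full period. The factors other than the first cosine have total degree at most $4+j(N-1)+jN<2jN+6$. The integral is therefore zero.

2. *Approximate cancellation.* Put
$$U_0(x)=\psi(x_1)(1-|x''|)_+(1-|y-\phi(x')|)_+.$$
Let $\tilde\phi$ be the degree-$(j-1)$ Taylor polynomial of $\phi$ in $x_1$ at $x_1=0$, plus $x_1^j$. Then $0\le\tilde\phi-\phi\le2x_1^j$ on the support.

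For a polynomial $p$ of degree at most $N$, substitute $y=\phi(x')+t$ in $\int_AU_0p$. Replacing $p(x',\phi+t)$ by $p(x',\tilde\phi+t)$ makes the integral zero, since the latter is a polynomial in $x_1$ of degree at most $jN$. The segment joining the two arguments lies in $E$. Markov's inequality gives
$$\Big|\int_AU_0p\Big|\lesssim N^2\|p\|_E\sup_t|t^j\psi(t)|\le N^{-2d-4}\|p\|_E.$$

3. *Exact cancellation.* Lemma 5 supplies $v$ with $\|v\|_\infty+\operatorname{Lip}(v)\lesssim1$ such that $(U_0-v)\mathbf 1_A$ annihilates degree $N$. The origin is not in the interior of $E$, so $v(0)=0$. Take
$$u(x)=(a/N)^\beta(U_0-v)\big((x-z_0)/a\big).$$
It is supported within distance $r$ of $z_0$, has bounded Hölder seminorm, and has mass $O(r^{\beta+d})$. Finally, $u(z_0)=(a/N)^\beta$. ∎

## C Proofs of the main results

*Proof of Theorem 1.* Suppose $b<\rho$. Then $b=50C_0N/T$, and both kernels satisfy Lemma 1. Hence (6) holds.

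Suppose instead that $b=\rho$. Then (4) gives
$$\rho_0\sqrt\ell/2\le50C_0N\le50C_0^2\log^2(e\ell).$$
Thus $\ell$ and $N$ are bounded, and $b\asymp s\ge\sigma$. The multiplier in (2) is bounded on the spectrum of $K_j$. The weight is unbiased and satisfies $EQ_j(W)^2\lesssim s^{-k}$. Again (6) holds.

Put $A_j=\int\mu_jf\,d\Lambda$ and $B=\int f\,d\Lambda$, so $B\gtrsim1$. Both $f$ and $\mu_jf$ are bounded multiples of members of $\mathcal G$. Assumption 1, the bias bound and (6) give
$$E|\hat A_j-A_j|+E|\hat B_j-B|\lesssim\Delta+e^{-\varepsilon T}+s^\beta e^{-\ell/4}\lesssim\Delta+T^{-2}+(s/\ell^2)^\beta.$$
For every sample,
$$|\hat\mu_j-A_j/B|\le\frac2B\big(|\hat A_j-A_j|+|\hat B_j-B|\big).\tag{21}$$
If $\hat B_j\ge B/2$, this follows by subtracting the ratios. Otherwise, its right side is at least one. Taking expectations proves the risk bound, and Markov's inequality proves coverage. ∎

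By (4), the tuning in Algorithm 1 satisfies
$$b\lesssim N/T,\qquad b^2/\rho\lesssim N^2/(rT^2),\qquad 1\le\rho/b\le\ell.\tag{22}$$
The degree in Lemma 6 satisfies $\lceil C_2rT\rceil\asymp rT$.

*Proof of Theorem 2.* Apply Theorem 1 with Lemma 3 and $N=1$. By (22), $\Delta\lesssim h^\beta$. By (4), the other terms in $\mathcal E$ are $O(h^\beta)$.

The region belongs to $\mathcal D_1(M')$ for some $M'$. Lemmas 6 and 7 therefore bound both criteria below by a constant multiple of $\{r/(rT)^2\}^\beta=h^\beta$. ∎

*Proof of Theorem 3.* Apply Theorem 1 with Lemma 3, $k=d$ and $N=1$. Then $\Delta\lesssim T^{-\beta}$. Since $s/\ell^2\le1/T\le2$, the other terms are also $O(T^{-\beta})$. Lemmas 6 and 9 give the lower bound $\{r/(rT)\}^\beta=T^{-\beta}$, up to a constant. ∎

*Proof of Theorem 4.* (a) Choose $N\asymp\log^2(e\ell)$ so that $e^{-c\sqrt N}\le\ell^{-2}$. By (4) and (22), the bias (13) is
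$$\lesssim N^2T^{-\alpha\beta}+N^2h^\beta\log(e\ell)+N(T\ell)^{-\beta}\lesssim\log^5(e\ell)(h+T^{-\alpha})^\beta.$$
Theorem 1 gives the upper bound. Lemmas 6 and 7 give the lower bound. The constants are uniform because Definition 1 implies $S(\Gamma)\asymp1$.

(b) Fix a smooth convex region in $B_{1/2}\cap\{y<0\}$ whose boundary contains the face $\{|x'|_\infty\le4c_0,\ y=0\}$, where $c_0=c_0(d)>0$. Let $\eta$ be a smooth cutoff that equals one for $|x'|_\infty\le2c_0$ and vanishes for $|x'|_\infty\ge3c_0$.

With $N=\lceil C_2rT\rceil$ and a small constant $c_1$, put
$$p=\frac{c_0r}{2(N+1)}\asymp\frac1T,\qquad \delta=c_1p^\alpha.$$
Replace the face by the graph of $\phi=\delta\eta(x')\cos(2\pi x_1/p)$. We have
$$\|\nabla\phi\|_\infty\lesssim c_1p^{\alpha-1},\qquad \|\nabla^2\phi\|_\infty\lesssim c_1p^{\alpha-2}.$$
Thus the gradient is small and has $(\alpha-1)$-Hölder seminorm $O(c_1)$. The new region belongs to $\mathcal D_\alpha(M)$ with $t\equiv1/M$, for $M\ge M_0(d)$.

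Lemmas 6 and 8, with $J=[0,c_0]$, give a lower bound of order $T^{-\alpha\beta}$. Combining it with (a) proves (b).

(c) Start from the same face. Choose disjoint intervals in $[0,c_0]$ with lengths of order $j^{-2}$, for $j\ge1$, and let $J_j$ be their middle thirds. Choose cutoffs $\eta_j$ supported in these intervals and equal to one on $J_j$, with $|\eta_j'|\lesssim j^2$ and $|\eta_j''|\lesssim j^4$. Use the graph
$$\phi(x')=c_1\eta(x')\sum_j2^{-j\alpha}\eta_j(x_1)\cos(2\pi2^jx_1).$$
Each summand satisfies the derivative bounds in (b), with $p=2^{-j}$. The supports are disjoint, so this region also belongs to $\mathcal D_\alpha(M)$.

For fixed positive noise and large $n$, we have $r=1$ and $N=\lceil C_2T\rceil\to\infty$. Take the least $j$ with $2(N+1)2^{-j}\le|J_j|$. Then $j\lesssim\log(e\ell)$ and $2^{-j}\gtrsim1/(j^2T)$. Lemmas 6 and 8 give
$$\mathcal V(\Omega)\gtrsim j^{-2}(j^2T)^{-\alpha\beta}\ge j^{-6}T^{-\alpha\beta}.\qquad∎$$

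*Proof of Theorem 5.* The lower bound follows from Lemmas 6 and 7, since $\mathcal U(M)\subset\mathcal D_1(M')$.

By (4) and (5), $r=1$, $h=T^{-2}$ and $\sqrt\ell/2\le T\le\ell$. When $\ell$ is bounded, the zero estimator and the interval $[-1,1]$ suffice. Assume that $\ell$ is large, and split the sample into two nearly equal parts.

1. *Detecting empty balls.* Put
$$\rho_*=\frac1{2M},\qquad b_*=\frac{C_5}T,\qquad \delta=C_6\frac{\log^2T}{T^2}.$$
Choose a $\delta$-net of $B_{3/2}$, contained in that ball, with $O(\ell^{2d})$ points. For each net point $x_0$, define
$$\Theta_{x_0}(x)=F\big((|x-x_0|^2-\rho_*^2)/b_*^2\big),\qquad H_j(x_0)=\int_{\Omega_j}\Theta_{x_0}f.$$

If $\operatorname{dist}(x_0,\Omega_j)\ge\rho_*$, then $H_j(x_0)\le1$.

If $\operatorname{dist}(x_0,\Omega_j)\le\rho_*-\delta$, then $\Omega_j\cap B(x_0,\rho_*-\delta/2)$ has volume $\gtrsim\delta^d$ and lies in $B_2$. On this set,
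$$\Theta_{x_0}\ge(\sinh v/v)^{2m}\gtrsim e^v,\qquad v=\sqrt{\rho_*\delta/2}\,/b_*.$$
Fix $C_5$ so that Lemmas 1 and 2 apply to $\Theta_{x_0}$. Then choose $C_6$ so that $v\ge(2d+1)\log T$. In the second case, $H_j(x_0)\ge10$ for large $\ell$.

Estimate all $H_j(x_0)$ from the first half of the sample, using the weights of Lemma 1. By (6), Chebyshev's inequality and a union bound, all errors are at most two outside an event of probability $O(\ell^{2d}e^{-\ell/2})=O(h)$. Mark the pair $(x_0,j)$ when its estimate is at most five.

2. *Locating the region.* Call $\Omega'\in\mathcal U(M)$ compatible if

- $\operatorname{dist}(x_0,\Omega'_j)>\rho_*-\delta$ for every marked pair, and
- $\operatorname{dist}(x_0,\Omega'_j)<\rho_*$ for every unmarked pair.

There are finitely many patterns of marks. For each, fix a compatible region if one exists, and any member of $\mathcal U(M)$ otherwise. This defines a measurable estimate $\hat\Omega$, with boundary $\hat\Gamma$. Outside the exceptional event, $\Omega$ is compatible, and hence so is $\hat\Omega$.

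Let $x\in B_1\cap\Omega_j$ satisfy $\operatorname{dist}(x,\Gamma)>3\delta$. There is a ball of radius $\rho_*+\delta$ inside $\Omega_j$ whose center is within $\rho_*-2\delta$ of $x$. Its center can be taken to be $x$ itself or, if necessary, a deeper point on the normal through $x$.

A net point $x_0$ within $\delta$ of this center satisfies $\operatorname{dist}(x_0,\Omega_{1-j})\ge\rho_*$. Thus $(x_0,1-j)$ is marked. Since $|x-x_0|\le\rho_*-\delta$, compatibility gives $x\in\hat\Omega_j$. Exchanging the two regions shows that
$$\Omega\,\triangle\,\hat\Omega\subset\{\operatorname{dist}(\cdot,\Gamma)\le3\delta\}\cap\{\operatorname{dist}(\cdot,\hat\Gamma)\le3\delta\}.\tag{23}$$
In particular, the symmetric difference has volume $O(\delta)$.

3. *Comparing surface integrals.* We use the calibration argument from the theory of minimal surfaces. Let $g$ be $f$ or $\mu_jf$, and let $\tilde g\ge0$ be a mollification of $gw$ at scale $\delta$. On $B_1$, it is within $O(\delta^\beta)$ of $gw$, and its gradient is $O(\delta^{\beta-1})$.

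Extend the outer normal of $\Gamma$ to a vector field $V$ with $|V|\le1$ and Lipschitz constant $O(1)$. The divergence theorem and (23) give
$$\int_\Gamma\tilde g\,dS=\int_\Omega\operatorname{div}(\tilde gV)\le\int_{\hat\Omega}\operatorname{div}(\tilde gV)+C\delta^\beta\le\int_{\hat\Gamma}\tilde g\,dS+C\delta^\beta.$$
By symmetry,
$$\Big|\int_\Gamma gw\,dS-\int_{\hat\Gamma}gw\,dS\Big|\lesssim\delta^\beta.\tag{24}$$

4. *Estimating the effect.* Run Algorithm 1 on the second half of the sample, using the recorded treatments. Use the kernels of Lemma 4 for $\hat\Omega\in\mathcal D_2(M')$, with $\rho_0=1/M'$ and with $N$ as in the proof of Theorem 4(a).

For large $\ell$, $b\asymp\log^2(e\ell)/T$, so $b$ is small and $b^2\ge3\delta$. By (23) and the last assertion of Lemma 4,
$$\Big|\int_{\Omega_j}K_jg-\int_{\hat\Omega_j}K_jg\Big|\lesssim\ell^{-2}\le h.$$
Combining this with (13) and (24) gives
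$$\Big|\int_{\Omega_j}K_jg-\int_\Gamma gw\,dS\Big|\lesssim\log^5(e\ell)\,h^\beta.$$

Conditionally on the first half, (6) and (21) give the asserted risk bound. The exceptional event adds $O(h)$, because the loss is at most two. An interval whose radius is ten times the resulting bound has the required coverage, by Markov's inequality. ∎

## References

[SB] Manuscript on minimax estimation and honest inference for a latent-cutoff treatment effect with recorded treatment and a Gaussian-contaminated running variable. Title and authors are absent from the copy consulted.

Bartalotti, O., Brummet, Q. and Dieterle, S. (2021). A correction for regression discontinuity designs with group-specific mismeasurement of the running variable. *J. Bus. Econom. Statist.* 39.

Brunel, V.-E., Klusowski, J. M. and Yang, D. (2021). Estimation of convex supports from noisy measurements. *Bernoulli* 27. arXiv:1804.09879.

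Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Ann. Statist.* 49.

Cattaneo, M. D., Titiunik, R. and Yu, R. R. (2025). Estimation and inference in boundary discontinuity designs: location-based methods. arXiv:2505.05670.

Cattaneo, M. D., Titiunik, R. and Yu, R. R. (2026). Boundary discontinuity designs: theory and practice. arXiv:2511.06474.

Chen, X. and Gao, W. Y. (2025). Semiparametric learning of integral functionals on submanifolds. Preprint.

Dai, F. and Prymak, A. (2022). $L^p$-Bernstein inequalities on $C^2$-domains and applications to discretization. *Trans. Amer. Math. Soc.* 375.

Davezies, L. and Le Barbanchon, T. (2017). Regression discontinuity design with continuous measurement error in the running variable. *J. Econometrics* 200.

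Dong, Y. and Kolesár, M. (2023). When can we ignore measurement error in the running variable? *J. Appl. Econometrics* 38.

Eckles, D., Ignatiadis, N., Wager, S. and Wu, H. (2025). Noise-induced randomization in regression discontinuity designs. *Biometrika*. arXiv:2004.09458.

Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* 21.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Karra, M., Canning, D. and Sato, R. (2020). Adding measurement error to location data to protect subject confidentiality while allowing for consistent estimation of exposure effects. *J. Roy. Statist. Soc. C* 69.

Keele, L. J. and Titiunik, R. (2015). Geographic boundaries as regression discontinuities. *Political Analysis* 23.

Kellogg, O. D. (1928). On bounded polynomials in several variables. *Math. Z.* 27.

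Kroó, A. (2013). Bernstein type inequalities on star-like domains in $\mathbb R^d$ with application to norming sets. *Bull. Math. Sci.* 3.

Loustau, S. and Marteau, C. (2013). Noisy classification with boundary assumptions. arXiv:1307.3369.

Meister, A. (2007). Deconvolving compactly supported densities. *Math. Methods Statist.* 16.

Pei, Z. and Shen, Y. (2017). The devil is in the tails: regression discontinuity design with measurement error in the assignment variable. *Advances in Econometrics* 38. arXiv:1609.01396.

Walther, G. (1999). On a generalization of Blaschke's rolling theorem and the smoothing of surfaces. *Math. Methods Appl. Sci.* 22.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.
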